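\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\p}{\partial}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\done}{\hfill$\square$\medskip}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\tp}{top}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{defn}{Definition}

\title{\LARGE \bf Graphical Newton by Row Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Srinivasan and Todorov stated that the Newton step of a function can be found in time linear in the size of its computational graph and cubic in the tree-width of the moralized graph. The difficulty is that the linear system involved is indefinite, so the pivots suggested by a tree-decomposition may be singular. We give a short proof that needs no prescribed pivots. Its messages are lists of linear equations, and one row reduction absorbs a leaf into its neighbour. Neither definiteness nor nonsingularity is assumed.
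\end{abstract}

\section{Introduction}
Each iteration of Newton's method for $f:\R^N\to\R$ solves $\nabla^2 f\,\delta x=-\nabla f$, which costs $O(N^3)$ operations by dense elimination. The routine that evaluates $f$ often has structure that the Hessian does not show. In the control problem
\[
\min_{u_0,\dots,u_n}\ \sum_{i=0}^{n}\ell_i(x_i,u_i),\qquad x_{i+1}\leftarrow\varphi(x_i,u_i),
\]
the routine is a chain, although the Hessian in the controls is generally dense.

Srinivasan and Todorov \cite{st15,st21} exploit this structure for an arbitrary computational graph. They identify the Newton step with the solution of a sparse Karush-Kuhn-Tucker [KKT] system, and state that this system can be solved in time linear in the size of the graph and cubic in the width of a given tree-decomposition. We prove both parts from the chain rule and dense Gaussian elimination.

\textsc{Automatic Differentiation}: The first part rests on the classical fact that the adjoints of reverse-mode Automatic Differentiation [AD] are Lagrange multipliers \cite{gw}. The proof in \cite{st15} expands the Hessian-vector recursion and the KKT system, and matches their terms. We use the standard envelope argument instead.

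\textsc{Dynamic Programming}: Most of the work is in the second part. Linear-time methods for chains are well known in control \cite{pantoja,wright}, and have also been given for layered networks \cite{rahimi}. On trees, the usual message is a quadratic function, obtained by inverting a block that belongs to a leaf. This block can be singular even when the whole system is not. For convex problems, the constraints can be preprocessed to secure a local rank condition \cite{kha,hk}. The argument in \cite{st15,st21} asserts that its pivot blocks are invertible, which can fail (Section~\ref{sec:example}).

\textsc{Sparse Elimination}: Complete proofs of the second part follow from later work on matrices of order $n$ and tree-width $k$. Fomin \emph{et al.}\ \cite{fomin} obtain $O(k^3n)$ by splitting vertices, passing to a tree-partition decomposition, and controlling fill with a strong ordering. F\"urer, Hoppen and Trevisan \cite{fht,fht2} obtain $O(k^2n)$. Their symmetric algorithm runs on a nice tree-decomposition, keeps delayed rows in an echelon buffer, and has four cases for eliminating a vertex. Solomonik \cite{solomonik} reaches $O(k^{\omega-1}n)$, where $\omega$ is the exponent of matrix multiplication, by combining a null-space method with the peeling of dependent rows.

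\textsc{Overview}: These methods factor or reduce the matrix, whereas a Newton step only requires one solution. We make each bag's contribution to the residual an unknown, and let a message be an arbitrary list of linear equations in the variables of the bag and this contribution. Such lists are closed under elimination, and counting columns keeps them short. The result is an induction with a single kind of step (Lemma~\ref{lem:absorb}). It needs no normal form for the tree, no analysis of fill, and no separate treatment of singular blocks.

The ingredients have precedents. Partial sums become unknowns in matrix stretching and vertex splitting \cite{grcar,ay,fomin}. A circuit is summarized by a linear relation between its boundary potentials and currents in \cite{bf}. Closest to our messages are the linear relations used as dynamic-programming states for minrank on graphs of low tree-width \cite{minrank}. Our contribution is the short proof assembled from these ideas, and we claim no new complexity bound.

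\section{Notation}
Let $\mathcal{G}$ be a directed acyclic graph with vertex set $V$. Write $\pa(v)$ and $\ch(v)$ for the parents and children of $v$, and $F_v=\{v\}\cup\pa(v)$ for its \emph{family}. The \emph{moralization} $\hat{\mathcal{G}}$ is the undirected graph in which two vertices are adjacent when they lie in a common family.

Each vertex has a \emph{state} $S_v$ in an open set $U_v\subset\R^{n_v}$, and $S_A$ collects the states of $A\subset V$. The parentless vertices form the set $X$ of \emph{inputs}. The objective is
\begin{equation}\label{eq:f}
\begin{aligned}
f(S_X)&=\sum_{v\in V}\ell_v(S_{F_v}),\\
S_v&\leftarrow\varphi_v(S_{\pa(v)})\in U_v\qquad(v\notin X),
\end{aligned}
\end{equation}
where all $\ell_v$ and $\varphi_v$ are $C^2$. A \emph{Newton step} is any solution of $\nabla^2f\,\delta x=-\nabla f$.

We write $\p_v$ and $\p_A$ for partial derivatives in $S_v$ and $S_A$. Gradients are columns. Time is counted in exact arithmetic operations, comparisons and index operations. As in \cite{st15}, the local functions come with their first two derivatives, and the tree-decomposition is given.

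\section{Newton step}
\subsection{Lagrange-Newton}
Regard the assignments in \eqref{eq:f} as constraints $h_v=0$, where $h_v=\varphi_v(S_{\pa(v)})-S_v$. The Lagrangian is
\[
\Lag(S_V,\lambda)=\sum_{v\in V}\Lag_v,\qquad \Lag_v=\ell_v+\lambda_v^\tr h_v,
\]
with $\lambda_v$ and $h_v$ absent for inputs. A \emph{Lagrange-Newton step} is a Newton step of $\Lag$, that is, a solution of
\begin{equation}\label{eq:ln}
\begin{bmatrix}\p_V^2\Lag&\p_Vh^\tr\\ \p_Vh&0\end{bmatrix}
\begin{bmatrix}\delta S_V\\ \delta\lambda\end{bmatrix}
=-\begin{bmatrix}\p_V\Lag\\ h\end{bmatrix}.
\end{equation}

\subsection{Unconstrained Newton}
\textsc{Reverse AD}: Once \eqref{eq:f} has been evaluated, reverse-mode AD computes the adjoints of the vertices $v\notin X$, in reverse topological order, from
\begin{equation}\label{eq:rev}
\lambda_v=\p_v\ell_v+\sum_{u\in\ch(v)}\bigl(\p_v\ell_u+(\p_v\varphi_u)^\tr\lambda_u\bigr).
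\end{equation}
These are the quantities written $\p_vf$ in \cite{st15}.

\begin{theo}\label{thm:newton}(Newton step)
Let $S_V$ and $\lambda$ be given by \eqref{eq:f} and \eqref{eq:rev}. Then $(\delta S_V,\delta\lambda)\mapsto\delta S_X$ is a bijection from the solutions of \eqref{eq:ln} to the Newton steps of $f$.
\end{theo}

\emph{Proof.} Put $x=S_X$ and $w=(S_{V\setminus X},\lambda)$. The assignments in \eqref{eq:f} and \eqref{eq:rev} define a $C^1$ map $w(x)$, and they say exactly that $\p_w\Lag=0$. Since $h=0$ there, $f(x)=\Lag(x,w(x))$, and the chain rule gives
\[
\nabla\Lag(x,w(x))=(\nabla f(x),\,0).
\]
Differentiate in any direction $\delta x$. With $K=\nabla^2\Lag$,
\begin{equation}\label{eq:diff}
K\,(\delta x,\,w'\delta x)=(\nabla^2f\,\delta x,\,0).
\end{equation}
The system \eqref{eq:ln} reads $K(\delta x,\delta w)=(-\nabla f,0)$. In topological order, $J=\p_{V\setminus X}h$ is triangular with diagonal entries $-1$, so
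$\p_w^2\Lag=\left[\begin{smallmatrix}*&J^\tr\\ J&0\end{smallmatrix}\right]$
is invertible. The $w$-rows of \eqref{eq:ln} therefore determine $\delta w$ from $\delta x$. By \eqref{eq:diff} their solution is $\delta w=w'\delta x$, and the $x$-rows then become $\nabla^2f\,\delta x=-\nabla f$. \done

\textsc{Graphical Newton}: This justifies the procedure of \cite{st15}, shown as Algorithm~\ref{alg:newton}. Its third line is the subject of Section~\ref{sec:mp}.

\begin{algorithm}[h]
\caption{One Newton step}\label{alg:newton}
\begin{algorithmic}[1]
\STATE Sweep forward through \eqref{eq:f} to obtain $S_V$.
\STATE Sweep backward through \eqref{eq:rev} to obtain $\lambda$.
\STATE Solve \eqref{eq:ln} and return $\delta S_X$.
\end{algorithmic}
\end{algorithm}

\subsection{Extension to equality constraints}
To impose $c(S_C)=0$ for a $C^2$ map $c$, add an input $\mu$, and a vertex with parents $C\cup\{\mu\}$ whose state and local objective equal $\mu^\tr c(S_C)$. The new objective $f+\mu^\tr c$ is the Lagrangian of the constrained problem in the inputs. Its Newton steps are thus the Lagrange-Newton steps of that problem. Since we never assume definiteness, all our results apply, with the width measured on the enlarged graph.

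\section{Message Passing}\label{sec:mp}
\subsection{Hypergraph structured QPs}
Let $\mathcal{H}$ be a hypergraph with edge set $E$ and a scalar variable $x_i$ at each vertex. Consider the quadratic program [QP]
\[
\min_x\ \sum_{e\in E}\bigl(\tfrac12x_e^\tr Q_ex_e-b_e^\tr x_e\bigr),\qquad G_ex_e=d_e\quad(e\in E),
\]
with $Q_e$ symmetric. Its KKT system, in the unknown $z=(x,\lambda)$, is
\begin{equation}\label{eq:kkt}
\begin{gathered}
\sum_{e\in E}(K_ez-r_e)=0,\\
K_e=\begin{bmatrix}Q_e&G_e^\tr\\ G_e&0\end{bmatrix},\qquad
r_e=\begin{bmatrix}b_e\\ d_e\end{bmatrix},
\end{gathered}
\end{equation}
where $K_e$ and $r_e$ are padded with zeros outside the coordinates $(x_e,\lambda_e)$.

\begin{defn}(Tree decomposition)
A \emph{tree-decomposition} of a finite set $I$ is a tree $\T$ with a \emph{bag} $\chi(t)\subset I$ at each node, such that for each $i\in I$ the nodes whose bags contain $i$ form a non-empty subtree. A tree-decomposition of a graph or hypergraph is one of its vertex set in which every edge lies in a bag. The \emph{width} is the largest bag size minus one, and the \emph{tree-width} $\tw$ is the least possible width.
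\end{defn}

We recall two standard facts. Root $\T$, and find in one traversal the highest node $\tp(i)$ whose bag contains $i$, for each $i$.
\begin{itemize}
\item[(a)] If the members of a set $e$ pairwise share a bag, and $j\in e$ has the deepest top, then $e\subset\chi(\tp(j))$. Indeed, for $i\in e$, the path up to $\tp(i)$ from a bag containing both $i$ and $j$ passes through $\tp(j)$.
\item[(b)] A non-root node that is not a top has its bag inside its parent's, and can be contracted into the parent. So we may assume that the number of nodes satisfies $|\T|\le|I|+1$.
\end{itemize}

\textsc{Messages}: For $A\subset I$, let $\R^A$ be the space of vectors in $\R^I$ that vanish outside $A$. Linear equations may have constant terms. In the lemma, $y_t$ plays the role of node $t$'s contribution to the sum in \eqref{eq:kkt}.

\begin{lem}\label{lem:absorb}(Leaf absorption)
Let $\T$ be a tree-decomposition of $I$ with bags of size at most $k$, where $k\ge1$. Take unknowns $z\in\R^I$ and $y_t\in\R^{\chi(t)}$ for $t\in\T$. Suppose each node $t$ has a list $R_t$ of at most $2k+1$ linear equations in $z_{\chi(t)}$ and $y_t$. Then in time $O(k^3|\T|)$ one can solve
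\begin{equation}\label{eq:sys}
R_t\quad(t\in\T),\qquad \sum_{t\in\T}y_t=0,
\end{equation}
or determine that there is no solution.
\end{lem}

\emph{Proof.} If $\T$ has one node, use Gaussian elimination. Otherwise let $a$ be a leaf with neighbour $p$, and put $\iota=\chi(a)\setminus\chi(p)$. By the subtree property, no bag other than $\chi(a)$ meets $\iota$. Hence $\sum_ty_t=0$ forces $y_a+y_p$ to vanish on $\iota$, and so to lie in $\R^{\chi(p)}$. With a new unknown $y_p'\in\R^{\chi(p)}$, the system \eqref{eq:sys} is therefore equivalent to
\begin{gather}
R_a,\quad R_p,\quad y_a+y_p=y_p',\label{eq:local}\\
R_t\quad(t\ne a,p),\qquad y_p'+\sum_{t\ne a,p}y_t=0.\label{eq:rest}
\end{gather}
The unknowns $\xi=(z_\iota,y_a,y_p)$ do not occur in \eqref{eq:rest}.

The system \eqref{eq:local} has at most $6k+2$ equations in at most $5k$ unknowns. Bring its augmented matrix to row echelon form, with the columns of $\xi$ first, and drop the zero rows. Let $B$ consist of the rows whose leading entry is in a column of $\xi$, and let $R_p'$ consist of the others.

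For any values of $z_{\chi(p)}$ and $y_p'$, back-substitution gives a $\xi$ that satisfies $B$, with the non-leading coordinates set to zero. The rows of $R_p'$ involve only $z_{\chi(p)}$, $y_p'$ and the constant column. They lead in distinct columns, so there are at most $2k+1$ of them.

Thus $R_p'$ and \eqref{eq:rest} form an instance of the lemma on the tree $\T-a$ and the set $I\setminus\iota$. Every solution of \eqref{eq:sys} yields a solution of this instance, and every solution of this instance extends through $B$ to one of \eqref{eq:sys}. The row reduction and the extension cost $O(k^3)$, and induction on $|\T|$ completes the proof. \done

\begin{theo}\label{thm:kkt}(KKT systems)
Let $\T$ be a tree-decomposition of $\mathcal{H}$ with bags of size at most $k$, and let each $G_e$ have at most $k$ rows. Then in time $O(k^3(|\T|+|E|))$ one can solve \eqref{eq:kkt} or determine that there is no solution.
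\end{theo}

\emph{Proof.} For each edge $e$, use (a) to find a node whose bag contains $e$, and attach a new leaf to it. Give this leaf the coordinates $(x_e,\lambda_e)$ as its bag, and the equations $y_e=K_ez-r_e$. Give each old node the equations $y_t=0$. The new tree is a decomposition of the coordinates of $z$, with bags of size at most $2k$, and \eqref{eq:sys} is equivalent to \eqref{eq:kkt}. Apply Lemma~\ref{lem:absorb}. \done

In \cite{st15} the constraints have full row rank, so $G_e$ automatically has at most $|e|\le k$ rows. Given a decomposition of minimal width, (b) then yields the bound of \cite[Theorem~2]{st15}, namely $O\bigl((\tw(\mathcal{H})+1)^3(|V[\mathcal{H}]|+|E|)\bigr)$. The main theorem follows.

\begin{theo}\label{thm:main}(Graphical Newton)
Suppose a tree-decomposition of $\hat{\mathcal{G}}$ is given with $\sum_{v\in\chi(t)}n_v\le k$ for all $t$. Then in time $O(k^3|V|)$, Algorithm~\ref{alg:newton} finds a Newton step of $f$ or determines that none exists.
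\end{theo}

\emph{Proof.} By (b), assume $|\T|\le|V|+1$. Beyond evaluating the local functions and their derivatives, the two sweeps cost $O(k^2)$ per family. The system \eqref{eq:ln} has the form \eqref{eq:kkt}, with one edge $e$ for each $v$, made of the scalar coordinates of $S_{F_v}$, and
\[
Q_e=\p_{F_v}^2\Lag_v,\quad b_e=-\p_{F_v}\Lag_v,\quad G_e=\p_{F_v}h_v,\quad d_e=0.
\]
Each family is a clique of $\hat{\mathcal{G}}$, so by (a) it lies in a bag. Replacing vertices by their coordinates therefore gives a tree-decomposition of this hypergraph, with bags of size at most $k$. Each $G_e$ has at most $n_v\le k$ rows, and the data of an edge cost $O(k^3)$ to form. Apply Theorems~\ref{thm:kkt} and~\ref{thm:newton}. \done

For scalar states and a decomposition of minimal width, $k=\tw(\hat{\mathcal{G}})+1$. States of bounded dimension change this by a constant factor.

\section{Numerical Example}\label{sec:example}
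Consider the convex problem
\[
\min\ \tfrac12(x_3-x_2)^2,\qquad x_1-x_2=0,\quad x_1=1.
\]
Place the constraints on a leaf $a=\{1,2\}$ and the objective on its neighbour $p=\{2,3\}$. The constraints have full rank, and the unique minimizer is $(1,1,1)$. Algorithm~2 of \cite{st15} pivots on the interior variables of the leaf together with $r$ constraints, where $r$ is the rank of the interior block of $Q_a$. Here $Q_a=0$, so $r=0$ and the pivot is zero. That step of the algorithm does need replacing.

To apply Lemma~\ref{lem:absorb} directly, add the multipliers to the bag of $a$. In the coordinates $(x_1,x_2,\lambda_1,\lambda_2)$ and $(x_2,x_3)$, the two lists are
\begin{align*}
y_a&=(\lambda_1+\lambda_2,\ -\lambda_1,\ x_1-x_2,\ x_1-1),\\
y_p&=(x_2-x_3,\ x_3-x_2).
\end{align*}
Write $y_p'=(\alpha,\beta)$. Row reduction of \eqref{eq:local} leaves
\[
R_p':\qquad x_2=1,\qquad\beta=x_3-x_2.
\]
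This message leaves $\alpha$ free. It does not express $y_p'$ as a function of $(x_2,x_3)$, as a Schur complement would have to. At the last node $\alpha=\beta=0$, so $x_2=x_3=1$. Back-substitution gives $x_1=1$ and $\lambda_1=\lambda_2=0$.

\section{Discussion}
The theorem of \cite{st15} follows from differentiating one identity and performing one dense row reduction per node. The argument concerns exact arithmetic. It does not address rounding error, and it does not produce the inertia that the methods of \cite{fht,solomonik} provide.

Although the main theorem does not need it, the standard device of merging bags lets the same lemma match the quadratic bound of \cite{fht2} for solving \eqref{eq:kkt}. Let $n$ be the length of $z$, and let $\kappa\le\min(2k,n)$ be the largest bag size in the tree built for Theorem~\ref{thm:kkt}. Make this tree binary by repeating bags, and weigh each node by the number of indices whose top it is. The weights are at most $\kappa$ and sum to $n$. Working upward, cut off a node with its remaining descendants whenever their weight reaches $\kappa$. Together with the remainder, this gives at most $n/\kappa+1$ pieces, each of weight below $3\kappa$.

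Contract each piece to one node $t$, uniting its bags and equating $y_t$ to the sum of its terms $K_ez-r_e$. An index in a piece either has its top there or lies in the piece's highest bag, so the new bags have size at most $4\kappa$. Lemma~\ref{lem:absorb} now costs $O(\kappa^2n)$, and the total time, including the summation, is $O(k^2(n+|\T|+|E|))$.

\end{document}
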